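# A Fourth-Root Law for Pooled Historical Transport

Claude

*Autonomous unpublished manuscript*

### Minimax Limits for Sharp Bounds and Repairs across Many Policy Events

**Abstract.** When each policy event draws on its own mixture of pre-policy gaps, the sharp bound on the average counterfactual is an average of event-level linear programs. With $J$ historical dates and $n$ units per group in each event, existing finite-sample bands have radius of order $\sqrt{\log J/n}$, however many events are pooled. We determine how much any method can gain from $E$ independent events. The outcome grid is fixed, each event is coherent with a fixed margin, and a unit's outcomes may be arbitrarily dependent across dates. Let $k=\min\{n,\lfloor\log E\rfloor\}$. When $k$ exceeds a constant multiple of $J^{3/4}\log J$, the minimax error is $J^{1/4}/\sqrt{nk}$ up to powers of $\log k$. The same law holds for the average minimum repair, with no margin assumption. In this range, two populations of events can generate exactly the same data while their sharp bounds differ by at least a constant times $J^{1/4}/(n\log J)$. The estimator that nearly attains the lower bound expands each program into terms involving about $\sqrt J$ dates.

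## 1 Introduction

Historical transport bounds a counterfactual distribution by requiring the post-policy gap between two groups to be a mixture of their earlier gaps. Hounyo (2026) characterizes the resulting sharp set and shows that pooling policy events needs care. If events use their histories differently, the bound computed from stacked data can miss the average effect. The bound that remains valid solves one linear program per event and averages the values. For a score $u$, its lower endpoint is

$$
\bar\beta_u=\frac1E\sum_{j=1}^E\min\Bigl\{u^{\mathsf T}q:\ q\in\operatorname{co}\{z^{(j)}_1,\ldots,z^{(j)}_J\},\ q\ge0\Bigr\},\tag{1}
$$

where $z^{(j)}_s$ is the candidate counterfactual that event $j$ obtains from historical date $s$.

Optimizing before averaging has a statistical cost. Each program sees only the $n$ units per group of its own event and selects favorable noise. The resulting bias survives averaging. The vertex bands of Hounyo (2026, Section 6) protect against it under any serial dependence, with a radius of order $\sqrt{\log J/n}$. Averaged over events, they have the same radius for a million events as for one. This paper asks how far that rate can be improved.

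**What the paper does.** We fix the outcome grid and take events to be independent. For sharp bounds, we assume that each event has a mixture whose cells exceed a fixed positive margin. Write $k=\min\{n,\lfloor\log E\rfloor\}$.

- *A lower bound.* If $k\ge CJ^{3/4}\log J$, every estimator of (1) for an outcome share has worst-case error at least $cJ^{1/4}/(\sqrt{nk}\,\log J)$ (Theorem 1).
- *An example that no number of events resolves.* If $n\ge CJ^{3/4}\log J$, two populations of events have the same data distribution and sharp bounds at least $cJ^{1/4}/(n\log J)$ apart (Corollary 1). All their candidates are valid distributions, and treated outcomes are pairwise independent across dates.
- *A matching estimator.* The rate $J^{1/4}/\sqrt{nk}$ is attainable up to logarithms under arbitrary serial dependence. The two bounds also hold for the average minimum repair and, if $E\ge(\log n)^8$, for the whole sharp set (Theorem 1, Corollary 2).
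- *The exponent reflects the linear program.* If $k\ge CJ$, some Lipschitz function of the same candidates has minimax error at least $cJ^{1/2}/\sqrt{nk}$ (Proposition 1).

**Related literature.** The closest statistical results concern populations of Bernoulli parameters, with one parameter per event. In our notation, Tian, Kong and Valiant (2017) obtain the optimal Wasserstein error $1/n$ when $E$ is very large. Vinayak, Kong, Valiant and Kakade (2019) obtain $(n\log E)^{-1/2}$ over a range of smaller $E$. The multivariate extension in the first paper assumes independent coordinates and uses an approximation theorem with an unspecified dimension-dependent constant. Our rate shares their dependence on $n$ and $E$. The new parts are the exponent of $J$, unrestricted dependence across dates, and the treatment of linear programs with estimated constraints.

Hirano and Porter (2012), Chernozhukov, Lee and Rosen (2013), and Budanova and Mbakop (2026) study inference for a single nonsmooth bound or program. Van Hasselt (2013) and Viakhirev, Borodin and Mkrtchian (2026) bound the bias of particular ways of reporting a largest mean. Our lower bound applies to all estimators.

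The general method of polynomial approximation and moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). To control the dependence on $J$, we borrow from the approximation theory of Boolean functions. The lower bound adapts the square-root argument of Nisan and Szegedy (1994), the composition method of Bun and Thaler (2013) and Sherstov (2013), and the truncation idea of Bun, Kothari and Thaler (2018). The estimator follows Sherstov (2018) in expanding a function into simple terms and approximating each with exponentially small error.

Section 2 sets up the model and Section 3 states the results. Sections 4 and 5 prove the two bounds, using auxiliary results established in the Appendix.

## 2 Model

### 2.1 Setup

There are $E\ge8$ independent events, each with $J\ge2$ historical dates and a policy date $*$. Outcomes lie in $K\ge2$ cells. Each event supplies independent random samples of $n\ge2$ treated units and $n$ comparison units, with complete histories. Laws may differ across events, and dependence across a unit's dates is unrestricted.

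Within an event, let $p_{1,s}$ and $p_{0,s}$ be the cell probabilities of the treated and comparison groups at date $s$. The historical vertices and their mixtures are

$$
z_s=p_{0,*}+p_{1,s}-p_{0,s},\qquad z_\lambda=\sum_s\lambda_sz_s,\quad\lambda\in\Delta_J,
$$

where $\Delta_J$ is the unit simplex. Let $Z$ be the $J\times K$ array with rows $z_s$.

Pair the $i$th treated unit with the $i$th comparison unit, and replace each probability vector in $z_s$ by the corresponding vector of cell indicators. This gives i.i.d. arrays $X_1,\ldots,X_n$ with mean $Z$ and entries in $[-1,2]$. For arrays, $\|\cdot\|_\infty$ is the largest absolute entry. For vectors, $|\cdot|$ is the Euclidean norm.

### 2.2 Targets

An event's sharp set is $\mathcal Q(Z)=\{z_\lambda:\lambda\in\Delta_J,\ z_\lambda\ge0\}$. Its lower endpoint for a score $u\in[0,1]^K$ and its minimum repair are

$$
\beta_u(Z)=\min_{q\in\mathcal Q(Z)}u^{\mathsf T}q,\qquad d_S(Z)=\min_{\lambda\in\Delta_J}\bigl\|[-z_\lambda]_+\bigr\|_1 .
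$$

Upper endpoints follow by using the score $\mathbf 1-u$. The repair is the total-variation distance from the historical hull to the probability simplex.

Bars denote equal-weight averages over events. Under event-specific weights, the sharp set for the average counterfactual is the Minkowski average $\bar{\mathcal Q}$, with endpoint (1) (Hounyo 2026, Section 3.3).

Fix $0<\kappa\le1/(4K)$. An event *has margin $\kappa$* if some mixture $z_\lambda$ has every cell at least $\kappa$. Individual vertices may still have negative cells. Define the minimax errors

$$
R_u=\inf_T\sup\mathbb E|T-\bar\beta_u|,\qquad R_{\rm rep}=\inf_T\sup\mathbb E|T-\bar d_S|.
$$

The infima range over all estimators based on the $E$ events. The first supremum ranges over configurations in which every event has margin $\kappa$. The second ranges over all configurations.

Both targets are averages of programs of one form. For a compact convex set $\mathcal F\subset\mathbb R^K$ with nonempty interior, put

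$$
\Phi_{\mathcal F}(Z)=\max_{f\in\mathcal F}\min_{s\le J}f^{\mathsf T}z_s .
$$

**Lemma 1 (Dual form).** *We have $d_S=\Phi_{\mathcal F}$ for $\mathcal F=[-1,0]^K$. For an event with margin $\kappa$, we have $\beta_u=\Phi_{\mathcal F}$ for $\mathcal F=u-[0,1/\kappa]^K$.*

*Proof.* The first identity is the minimax theorem, as in Hounyo (2026, Theorem 3). Linear programming duality gives $\beta_u=\max_{y\ge0}\min_s(u-y)^{\mathsf T}z_s$. If $y$ is a maximizer and $z_\lambda$ has margin $\kappa$, then $0\le\beta_u\le(u-y)^{\mathsf T}z_\lambda\le1-\kappa\|y\|_1$. Hence $y\in[0,1/\kappa]^K$. ∎

In both cases $\Phi_{\mathcal F}$ is defined for every real array and is $(K/\kappa)$-Lipschitz in $\|\cdot\|_\infty$. Throughout, $c$ and $C$ denote positive constants depending only on $K$ and $\kappa$.

## 3 What Pooling Can Deliver

### 3.1 The minimax error

**Theorem 1 (Fourth-root law).** *Let $k=\min\{n,\lfloor\log E\rfloor\}$. Let $R$ be either $R_{\rm rep}$, or $R_u$ with $u$ the indicator of a nonempty proper set of cells.*

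*(i) For all $n,J,E$,*

$$
R\le C\sqrt{\frac{\log J}{n}}\ \min\Bigl\{1,\ \frac{J^{1/4}(\log k)^2}{\sqrt k}\Bigr\}.
$$

*This bound also holds for $R_u$ with any $u\in[0,1]^K$.*

*(ii) If $n\ge CJ^{3/4}\log J$, then for every $E$,*

$$
R\ge\frac{c\,J^{1/4}}{\log J\,\sqrt{n\max\{k,\ J^{3/4}\log J\}}}.
$$

*In particular, if $k\ge CJ^{3/4}\log J$, then $R$ is of order $J^{1/4}/\sqrt{nk}$ up to powers of $\log k$.*

In the range where the bounds match, additional events help through $\sqrt{\log E}$ until $E$ reaches $e^n$. The error then stays at $J^{1/4}/n$, up to logarithms. For example, with $J=n$ dates and unlimited events it is $n^{-3/4+o(1)}$.

**Corollary 1 (Two populations with the same data).** *Suppose $n\ge CJ^{3/4}\log J$, and let $u$ indicate a nonempty proper set of cells. There are two distributions over event laws with the following properties.*

*(i) In every event, all vertex cells are at least $1/(4K)$, and a treated unit's historical outcomes are pairwise independent.*

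*(ii) The complete data from a randomly drawn event have the same distribution in both populations.*

*(iii) The population means of $\beta_u$ differ by some $\Delta\ge cJ^{1/4}/(n\log J)$.*

*Consequently, take any lower confidence bound for $\bar\beta_u$ with coverage $1-\alpha$ over configurations with margin $\kappa$. For some such configuration, it lies at least $\Delta/2$ below $\bar\beta_u$ with probability at least $1-\alpha-2\exp(-E\Delta^2/8)$.*

Conclusions about several scores require the joint sharp set. It can be estimated at the same rate.

**Corollary 2 (The whole sharp set).** *Suppose every event has margin $\kappa$ and $E\ge(\log n)^8$. Both parts of Theorem 1 hold for the minimax error of estimating $\bar{\mathcal Q}$ in the Hausdorff distance induced by total variation.*

### 3.2 Why the fourth root

The proofs make the following accounting precise, up to logarithms.

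1. A linear program over $J$ dates is nearly a sum of terms that each involve $r\approx\sqrt J$ dates.
2. Resolving a term in $r$ dates to accuracy $\delta$ takes a polynomial of degree about $\sqrt r/\delta$ in the law of a history.
3. With $E$ events, averages of such polynomials can be estimated up to degree about $\sqrt{nk}$.

Equating the two degrees gives $\delta\approx J^{1/4}/\sqrt{nk}$. The first step uses the structure of the program, and Lipschitz continuity cannot replace it.

**Proposition 1 (General Lipschitz targets are harder).** *If $k\ge CJ$, there is a function $\Psi(Z)$, $1$-Lipschitz in $\|\cdot\|_\infty$, whose average over events has minimax error at least $c\sqrt J/\sqrt{nk}$. This holds even when every event has margin $\kappa$.*

One could first estimate the distribution of the arrays $Z^{(j)}$ in Wasserstein distance and then evaluate the program. Such a guarantee covers every Lipschitz target, so Proposition 1 shows that it cannot yield the exponent $1/4$.

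## 4 The Lower Bound

### 4.1 Histories that reveal few moments

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^J$. For $\theta\in\mathbb B$ and $y\in\{-1,1\}^J$, define

$$
f_\theta(y)=1+\theta^{\mathsf T}y+\sum_{s<t}\theta_s\theta_ty_sy_t=\tfrac12(1+\theta^{\mathsf T}y)^2+\tfrac12(1-|\theta|^2).\tag{2}
$$

This is a second-order expansion of the kind used by Bahadur (1961). It is a probability density relative to the uniform law. Under it, $\mathbb Ey_s=\theta_s$ and $\mathbb Ey_sy_t=\theta_s\theta_t$ for $s\ne t$, so the signs are pairwise independent. Its degree in $\theta$ is two, whatever the number of dates.

For continuous $G:\mathbb B\to[-1,1]$, let $\mathcal E_m(G)$ be the least uniform error of a polynomial approximation of total degree at most $m$.

**Lemma 2 (Reduction to approximation).** *Let $1\le h\le n$ be an integer with $h=n$ or $E\le e^{h+1}$, and put $\rho=\sqrt{h/n}/100$. Suppose event $j$ supplies $n$ independent draws from $f_{\rho\theta_j}$, with $\theta_j\in\mathbb B$. Every estimator of $E^{-1}\sum_jG(\theta_j)$ has worst-case mean absolute error at least $\mathcal E_{2h}(G)-e^{-h}$.*

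*Proof.* By the Hahn–Banach theorem, there are probability measures $\Pi_0,\Pi_1$ on $\mathbb B$ with equal moments through degree $2h$ and with means of $G$ that differ by $2\mathcal E_{2h}(G)$. Draw the $\theta_j$ independently from either measure.

Write $f_{\rho\theta}=1+g_\theta$. Under the uniform law, $g_\theta$ has mean zero and second moment at most $2\rho^2$. The likelihood of one event is

$$
\sum_{I\subseteq\{1,\ldots,n\}}\ \prod_{i\in I}g_\theta(y_i).
$$

Terms with $|I|\le h$ have the same integral under $\Pi_0$ and $\Pi_1$. Terms with different $I$ are orthogonal, also after integration over $\theta$. The squared $L^2$ distance between the two mixture densities is therefore at most

$$
4\sum_{b>h}\binom nb(2\rho^2)^b\le4\sum_{b>h}(2e/10^4)^b .
$$

Their total-variation distance is zero if $h=n$, and at most $e^{-2(h+1)}$ otherwise. For all $E$ events it is at most $e^{-h}$. An estimator clipped to $[-1,1]$ thus has means that differ by at most $2e^{-h}$ under the two mixtures. The means of the target differ by $2\mathcal E_{2h}(G)$, which gives the claim. ∎

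### 4.2 The maximum on a ball

**Proposition 2 (Approximating the maximum).** *Let $G(\theta)=\max_s\theta_s$. If $m\ge CJ^{3/4}\log J$, then*

$$
\mathcal E_m(G)\ge\frac{c\,J^{1/4}}{m\log J}.
$$

*The constants are absolute.*

The proof is in Appendix S1.

*Proof of Theorem 1(ii).* Let $A$ be a nonempty proper set of cells. Draw each treated unit's signs from $f_{\rho\theta}$, and make its post-policy outcome constant.

For the sharp bound with $u=\mathbf 1_A$, draw the outcome at date $s$ uniformly from $A$ if $y_s=-1$, and uniformly from $A^c$ otherwise. Use independent draws across dates. Make comparison outcomes constant. Every vertex cell is then at least $1/(4K)$, and

$$
\beta_u=\tfrac12-\tfrac\rho2\max_s\theta_s .\tag{3}
$$

For the repair, exchange the roles of the two signs. Give the comparison group a fixed law that puts mass $3/4$ on $A$ at historical dates and mass zero on $A$ at the policy date, uniformly within $A$ and within $A^c$. Then $z_s(A)=\rho\theta_s/2-1/4<0$, and

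$$
d_S=\tfrac14-\tfrac\rho2\max_s\theta_s .
$$

In both constructions the signs carry all the information about $\theta$. Apply Lemma 2 and Proposition 2 with $h=\max\{k,\lceil C_0J^{3/4}\log J\rceil\}\le n$, for a large constant $C_0$. This gives

$$
R\ge\frac\rho2\Bigl(\frac{cJ^{1/4}}{h\log J}-e^{-h}\Bigr)\ge\frac{c'J^{1/4}}{\log J\,\sqrt{nh}}.\qquad∎
$$

*Proof of Corollary 1.* Use (3) and the two measures from Lemma 2 with $h=n$. This gives (i)–(iii).

Let $b$ be the smaller population mean. When events are drawn from that population, coverage and Hoeffding's inequality put the confidence bound at or below $b+\Delta/4$ with probability at least $1-\alpha-\exp(-E\Delta^2/8)$. By (ii), this is also true in the other population. There $\bar\beta_u\ge b+3\Delta/4$ except with probability $\exp(-E\Delta^2/8)$. The claim holds on average over configurations, and hence for one of them. ∎

*Proof of Proposition 1.* Put $m=2k$ and $b=\lceil6m/J\rceil$. Take $b$ equally spaced values per coordinate in $[-J^{-1/2},J^{-1/2}]^J\subset\mathbb B$. Their spacing $\delta$ is at least $\sqrt J/(3m)$.

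The grid has $b^J>(2em/J)^J\ge\binom{m+J}J$ points. Some nonzero signed measure on it therefore annihilates all polynomials of degree at most $m$. Set $G=\pm\delta/2$ according to its signs, and extend $G$ to a $1$-Lipschitz function in the supremum norm, bounded by $\delta/2$. Then $\mathcal E_m(G)\ge\delta/2$.

In the construction for (3), take $A$ to be one cell and set

$$
\Psi(Z)=\tfrac\rho2\,G\Bigl(\bigl(\{1-2z_s(A)\}/\rho\bigr)_{s\le J}\Bigr).
$$

Lemma 2 with $h=k$ gives error at least $\frac\rho2(\delta/2-e^{-k})\ge c\sqrt J/\sqrt{nk}$. ∎

## 5 The Estimator

Write $\Phi=\Phi_{\mathcal F}$ for either program in Lemma 1, and put $\ell=\log k$. We construct a low-bias statistic within each event and then average over events.

### 5.1 A short expansion of the program

Fix a pilot array $\widetilde Z$ and a radius $w>0$. Let $\tau$ be the triangle wave of period $4w$ that equals the identity on $[-w,w]$. Apply it entrywise to define

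$$
\varphi(V)=\Phi(\widetilde Z+\tau(V))-\Phi(\widetilde Z).
$$

This function is periodic, $C$-Lipschitz and bounded by $Cw$.

**Proposition 3 (Short expansion).** *If $J\le k^2$, there is a trigonometric polynomial $\sum_{\omega\in\Omega}c_\omega e^{\mathrm i\langle\omega,V\rangle}$ within $Cw/k$ of $\varphi(V)$ for every $V$, with*

$$
|c_\omega|\le Cw,\qquad\|\omega\|_\infty\le\frac{\pi k^4}{2w},\qquad\log|\Omega|\le C\sqrt J\,\ell^2 .
$$

A full Fourier expansion would have $J$ in place of $\sqrt J$ in the last bound. The proof is in Appendix S2.1.

### 5.2 Imitating a larger sample

Consider a fictitious sample of Poisson size with mean $N$. For a real function $g$, its characteristic functional is

$$
\chi_N(g)=\mathbb E\exp\Bigl\{\mathrm i\sum_{i\le\mathrm{Poi}(N)}g(X_i')\Bigr\}=\exp\bigl\{N\,\mathbb E(e^{\mathrm ig(X)}-1)\bigr\}.
$$

It can be estimated almost without bias from about $\sqrt N$ observations. This is a complex-valued relative of the approximation of $x^N$ by polynomials of degree about $\sqrt N$ (Newman and Rivlin 1976).

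**Proposition 4 (Poisson imitation).** *Let $N\ge L\ge3$, and let $M\ge1$ be an integer with $F:=2M+2\le e^L$. Suppose $|g|\le2^M/\sqrt N$. Given $\nu\ge30F\sqrt{NL}$ independent copies of $X$, there is a statistic $T_g$ such that, for every law of $X$,*

$$
|\mathbb ET_g-\chi_N(g)|\le e^{-2L},\qquad\mathbb E|T_g|^2\le8^F\exp(CF^2NL/\nu).
$$

The proof is in Appendix S2.2. It uses only the scalar $g(X)$, which is why serial dependence can be left unrestricted.

### 5.3 Proof of Theorem 1(i)

Hoeffding's inequality and Lipschitz continuity show that the average of plug-in values has error at most $C\sqrt{\log J/n}$. Put

$$
L=C_1\sqrt J\,\ell^2,\qquad N=\frac{c_1nk}{L\ell^2},
$$

with $C_1$ large enough for Proposition 3 and $c_1$ small. If $N<n$, or if $k$ is below a fixed constant, the plug-in bound proves the claim. We may therefore assume that $k$ is large and $N\ge n$. Then $J\le k^2$ and $\max\{3,\ell\}\le L\le k/8$.

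*Construction.* Within an event, let $\widetilde Z$ be the mean of the first $\lfloor n/2\rfloor$ arrays. Choose $w=C_2\sqrt{\ell/n}$, with $C_2\ge1$ large enough that

$$
\mathbb P(\|\widetilde Z-Z\|_\infty>w)\le k^{-2},\qquad\mathbb E\|\widetilde Z-Z\|_\infty^2\le w^2.\tag{4}
$$

Condition on the pilot, and take the expansion in Proposition 3, which has $|\Omega|\le e^L$. Set $g_\omega(X)=\langle\omega,X-\widetilde Z\rangle/N$. For large $k$,

$$
|g_\omega|\le\frac{3JK\pi k^4}{2wN}\le\frac{k^7}{\sqrt N}.
$$

Apply Proposition 4 to the remaining observations, with $M=\lceil7\log_2k\rceil$ and hence $F\le C\ell$. The sample-size condition holds because $30F\sqrt{NL}\le C\sqrt{c_1nk}\le n/2$. The second moments are at most $\exp(C\ell+Cc_1k)\le e^{k/4}$. Define

$$
T=\Phi(\widetilde Z)+\Gamma,\qquad\Gamma=\operatorname{Re}\sum_{\omega\in\Omega}c_\omega T_{g_\omega}.
$$

*Bias.* Let $S=N^{-1}\sum_{i\le\mathrm{Poi}(N)}(X_i'-\widetilde Z)$, using an independent fictitious sample. Conditional on the pilot, $\mathbb Ee^{\mathrm i\langle\omega,S\rangle}=\chi_N(g_\omega)$. Thus

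$$
\bigl|\mathbb E[\Gamma\mid\widetilde Z]-\mathbb E[\varphi(S)\mid\widetilde Z]\bigr|\le Cw/k+Cwe^{-L}\le Cw/k.
$$

Each entry of $S-(Z-\widetilde Z)$ has conditional log moment generating function at most $9t^2/N$ for $|t|\le N/3$. The expected largest absolute entry is therefore at most $6\sqrt{\log(2JK)/N}$. Since $\varphi$ is Lipschitz,

$$
\bigl|\mathbb E[\Gamma\mid\widetilde Z]-\varphi(Z-\widetilde Z)\bigr|\le Cw/k+C\sqrt{\log J/N}.
$$

When $\|\widetilde Z-Z\|_\infty\le w$, we have $\Phi(\widetilde Z)+\varphi(Z-\widetilde Z)=\Phi(Z)$. By (4) and the Cauchy–Schwarz inequality, the complementary event contributes at most $Cw/k$. Hence

$$
|\mathbb ET-\Phi(Z)|\le Cw/k+C\sqrt{\log J/N}\le\frac{C\sqrt{\log J}\,J^{1/4}\ell^2}{\sqrt{nk}}.\tag{5}
$$

*Variance.* Minkowski's inequality gives

$$
\mathbb E\Gamma^2\le(Cwe^Le^{k/8})^2\le Cw^2e^{k/2}.\tag{6}
$$

By (4), the same bound holds for $\operatorname{Var}T$. The average of $T$ over $E\ge e^k$ independent events has standard deviation at most $Cwe^{-k/4}$, which is absorbed by the right side of (5). ∎

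Corollary 2 is proved in Appendix S2.3.

## 6 Conclusion

The root-$n$ rate for event-specific historical transport can be improved by pooling events. On a fixed grid with a coherence margin, and for $k\ge CJ^{3/4}\log J$, the best error is $J^{1/4}/\sqrt{nk}$ up to logarithms. For a fixed history length, a polynomial number of events improves on $n^{-1/2}$ by at most a factor of order $\sqrt{\log n}$. In the worst case, additional events are a poor substitute for additional units within each event.

The results have three limits. The two bounds differ by logarithmic factors, and they need not match when $J$ is much larger than $k^{4/3}$. We do not determine the dependence on $K$ or $\kappa$. Finally, the constants are large, so the estimator establishes what is attainable and is not a practical procedure for a handful of states.

## References

Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.

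Bahadur, R. R. (1961). A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*. Stanford University Press.

Bubeck, S. (2015). Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning* 8.

Budanova, S., and E. Mbakop (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Buhrman, H., R. Cleve, R. de Wolf, and C. Zalka (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.

Bun, M., R. Kothari, and J. Thaler (2018). The polynomial method strikes back: Tight quantum query bounds via dual polynomials. *STOC*.

Bun, M., and J. Thaler (2013). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

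Chernozhukov, V., S. Lee, and A. M. Rosen (2013). Intersection bounds: Estimation and inference. *Econometrica* 81.

Hirano, K., and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Hounyo, U. (2026). Probability-feasible historical transport: Sharp bounds and falsification tests for distributional pre-trend designs. arXiv:2611.29632.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Newman, D. J., and T. J. Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14.

Nisan, N., and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Sherstov, A. A. (2013). Approximating the AND-OR tree. *Theory of Computing* 9.

Sherstov, A. A. (2018). Algorithmic polynomials. *STOC*.

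Tian, K., W. Kong, and G. Valiant (2017). Learning populations of parameters. arXiv:1709.02707.

van Hasselt, H. (2013). Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

Viakhirev, I., K. Borodin, and G. Mkrtchian (2026). Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948.

Vinayak, R. K., W. Kong, G. Valiant, and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

# Appendix

We use four classical inequalities.

- *Markov.* A real polynomial of degree $d$ bounded by one on $[0,1]$ has derivative bounded by $2d^2$ there.
- *Chebyshev.* A real polynomial of degree $d$ bounded by one on $[-1,1]$ has modulus at most $\cosh(d\operatorname{arccosh}x)$ at $x\ge1$. This is at most $(2x)^d$, and at most $e^{2d\sqrt y}$ when $x=1+2y$.
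- *Bernstein.* An entire function of exponential type $\sigma$ bounded by one on $\mathbb R$ has $j$th derivative bounded by $\sigma^j$ on $\mathbb R$.
- *Bernstein–Walsh.* A complex polynomial of degree $d$ bounded by one on $[0,1]$ has modulus at most $e^{d\eta}$ at $\zeta\in\mathbb C$, where $\eta\ge0$ and $\cosh\eta=|\zeta|+|1-\zeta|$.

Auxiliary notation is local to each subsection.

## S1 The Lower Bound: Proofs

### S1.1 One date

We first construct two moment-matched laws. Both have very little mass outside a short interval to the left of zero, except that one has an atom just to the right.

**Lemma S1.1 (A hidden atom).** *Let $d\ge L\ge10$ be integers. Put*

$$
a=L/d,\qquad\xi=\sin\frac1{Ld},\qquad W(t)=(1+|t|/a)e^{dt^2}.
$$

*There are a number $1\le\Lambda\le\Lambda_0:=3e^{60}$ and probability measures*

$$
\mu_0=\alpha_0+\eta_0,\qquad\mu_1=\Lambda^{-1}\delta_\xi+\alpha_1+\eta_1
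$$

*on $[-1,1]$ with equal moments through order $d$. Here $\alpha_i,\eta_i$ are nonnegative measures, $\alpha_i$ is supported on $[-a,0]$, and $\int W\,d\eta_i\le e^{-20L}/\Lambda$.*

*Proof.* For a real polynomial $p$ of degree at most $d$, let $M_1=\sup_{[-a,0]}|p|$ and $M_2=\sup_{[-1,1]}|p|/W$. We claim that

$$
|p(\xi)|\le2e^{60}M_1+e^{-20L}M_2.\tag{S.1}
$$

Define

$$
H(x)=p(\sin x)\cos^{2d}(x)\,\frac{\sin(x/a)}{x/a}.
$$

This function has exponential type at most $4d$. It is bounded by $M_1$ on $[-a,0]$. It is bounded by $2M_2$ on $\mathbb R$, because $\cos^{2d}x\le\exp(-d\sin^2x)$.

Put $j=30L$. By Bernstein's inequality, the Taylor polynomial of $H$ at zero of degree $j-1$ has error at most

$$
2M_2(4L)^j/j!\le2M_2(4e/30)^{j}\le2M_2e^{-30L}
$$

on $[-a,a]$. Extrapolate this polynomial from $[-a,0]$ to $x_0=a/L^2=1/(Ld)$. Chebyshev's inequality gives a factor of at most $e^{2j/L}=e^{60}$. Therefore

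$$
|H(x_0)|\le e^{60}M_1+4e^{60-30L}M_2.
$$

The product of the two factors multiplying $p(\sin x_0)$ is at least $1/2$. This proves (S.1).

By (S.1) and the Hahn–Banach and Riesz theorems, there are signed measures $\sigma_1$ on $[-a,0]$ and $\sigma_2$ on $[-1,1]$ such that

$$
p(\xi)=\int p\,d\sigma_1+\int p\,d\sigma_2,\qquad\|\sigma_1\|\le2e^{60},\qquad\int W\,d|\sigma_2|\le e^{-20L},
$$

for every such $p$. The measures $\sigma_1^++\sigma_2^+$ and $\delta_\xi+\sigma_1^-+\sigma_2^-$ have the same moments through order $d$. Their common mass $\Lambda$ lies in $[1,\Lambda_0]$. Dividing by $\Lambda$ gives $\mu_0$ and $\mu_1$. ∎

### S1.2 Many dates

*Proof of Proposition 2.* Set

$$
L=\lceil\log J\rceil+10,\qquad A=6\sqrt{\Lambda_0},\qquad d=\lceil Am/\sqrt J\rceil,\qquad r=\sqrt{2m/d}.
$$

The assumption on $m$ ensures that $L\le d\le2Am/\sqrt J$ and $JL^2/d\le m/2$.

Take the measures of Lemma S1.1. For $v\in[0,1]$, draw $t_1,\ldots,t_{J-1}$ independently from $(1-v)\mu_0+v\mu_1$, and put $t_J=0$. Write $\mathbb E_v$ for expectation under this law.

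Let $P$ be a best approximation to $G$ of degree at most $m$, with error $\varepsilon\le1$. Define

$$
H(v)=\frac r\xi\,\mathbb E_vP(t/r).
$$

*Step 1: $H$ has low degree.* In the expectation of a monomial, a coordinate with exponent at most $d$ contributes a constant. Every other coordinate contributes an affine function of $v$. Hence $H$ is a polynomial of degree at most $m/d\le\sqrt J/A$.

*Step 2: points outside the ball are negligible.* We have $|P|\le2$ on $\mathbb B$. For $|\theta|>1$, apply Chebyshev's inequality along the line through $0$ and $\theta$, and use $2x\le e^{x^2}$. This gives

$$
|P(\theta)-G(\theta)|\le3e^{m|\theta|^2}\le3e^{-m}e^{2m|\theta|^2}.
$$

Now $2m|t/r|^2=d|t|^2$, and

$$
\mathbb E_ve^{d|t|^2}\le\bigl(e^{L^2/d}+e^{-20L}\bigr)^J\le e^{m/2+1}.
$$

Consequently,

$$
\mathbb E_v|P(t/r)-G(t/r)|\le\varepsilon+9e^{-m/2}.\tag{S.2}
$$

*Step 3: the maximum detects one atom.* Label each draw by the component of the mixture from which it comes. At least one draw comes from the component $\delta_\xi$ with probability

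$$
\psi(v)=1-(1-v/\Lambda)^{J-1}.
$$

Draws from $\alpha_0$ and $\alpha_1$ cannot exceed $t_J=0$. Draws from $\eta_0$ and $\eta_1$ raise the expected maximum by at most $Jae^{-20L}/\Lambda$. Since $a\le2L^2\xi$ and $J\le e^L$,

$$
|\mathbb E_vG(t)-\xi\psi(v)|\le\frac{\xi}{100\Lambda}.\tag{S.3}
$$

*Step 4: comparison.* Suppose that $\varepsilon+9e^{-m/2}\le\xi/(10\Lambda r)$. Then (S.2) and (S.3) give $|H-\psi|\le0.11/\Lambda$ on $[0,1]$, so $|H|\le2$ there.

We have $\psi(0)=0$ and $\psi(1/(J-1))\ge1/(2\Lambda)$. Thus $H$ rises by at least $1/(4\Lambda)$ over an interval of length $1/(J-1)$. Markov's inequality and Step 1 yield

$$
\frac{J-1}{4\Lambda}\le\frac{4J}{A^2}.
$$

This implies $A^2\le32\Lambda_0$, contrary to the choice of $A$. Therefore

$$
\varepsilon+9e^{-m/2}>\frac{\xi}{10\Lambda r}\ge\frac1{20\Lambda_0L\sqrt{2md}}\ge\frac{cJ^{1/4}}{m\log J}.
$$

The term $9e^{-m/2}$ is at most half the right side once the constant in the assumption on $m$ is large enough. ∎

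## S2 The Estimator: Proofs

### S2.1 The short expansion

We use two published results.

*Center of gravity* (Bubeck 2015, Theorem 2.1). Let a continuous concave function have oscillation at most $H$ on a convex body in $\mathbb R^K$. Repeatedly evaluate it at the centroid of the current body, and keep the half-space selected by a supergradient. After $t$ steps, the best value found is within $H(1-1/e)^{t/K}$ of the maximum.

*Conjunctions* (Buhrman, Cleve, de Wolf and Zalka 1999). For $0<\epsilon\le1/3$, some real polynomial of degree at most $C\sqrt{J\log(1/\epsilon)}$ approximates $x_1\cdots x_J$ within $\epsilon$ on $\{0,1\}^J$.

*Proof of Proposition 3.* Put $\Delta=Kw/\kappa$. Round the entries of $\tau(V)$ to multiples of $w/k$, and call the result $v$. Each row $v_s$ takes at most $(2k+1)^K$ values, and rounding changes $\Phi$ by at most $\Delta/k$.

*Step 1: solve the program in few rounds.* Let $G_v(f)=\min_sf^{\mathsf T}(\widetilde z_s+v_s)$. Then $|G_v-G_0|\le\Delta$ on $\mathcal F$. The convex body

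$$
\mathcal F'=\{f\in\mathcal F:G_0(f)\ge\Phi(\widetilde Z)-2\Delta\}
$$

does not depend on $v$ and contains every maximizer of $G_v$. On it, $|G_v-\Phi(\widetilde Z)|\le3\Delta$.

Run the center-of-gravity method on $\mathcal F'$ for $t=\lceil3K\ell\rceil$ rounds. At centroid $f_i$, record the smallest minimizing date $s_i$ and its row $x_i=v_{s_i}$. The vector $\widetilde z_{s_i}+x_i$ is a supergradient; stop early if it is zero, since $f_i$ is then optimal. The best value found is within $6\Delta/k$ of $\Phi(\widetilde Z+v)$. The number $Q$ of possible records satisfies

$$
Q\le\{J(2k+1)^K\}^t\le e^{C\ell^2}.
$$

*Step 2: each record is a conjunction over dates.* A record determines the centroids and the output. An input $v$ produces that record exactly when, for each round $i$, we have $v_{s_i}=x_i$ and

$$
f_i^{\mathsf T}(\widetilde z_s+v_s)\ge f_i^{\mathsf T}(\widetilde z_{s_i}+x_i)\quad\text{for every }s,
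$$

with strict inequality for $s<s_i$. Once the record is fixed, each condition involves only one row of $v$. Hence $\varphi$ is within $7\Delta/k$ of a function

$$
\sum_{b=1}^Qa_b\prod_{s=1}^J\mathbf 1\{v_s\in A_{b,s}\},\qquad|a_b|\le3\Delta.
$$

Replace each conjunction by its polynomial approximation with error $1/(3kQ)$. The resulting periodic function $\varphi_1$ is within $8\Delta/k$ of $\varphi$. It is a sum of bounded measurable functions, each involving at most $r\le C\sqrt J\,\ell$ rows.

*Step 3: remove high frequencies.* Convolve $\varphi_1$ in each entry with the Fejér kernel of period $4w$ and degree $k^4$. This kernel is a probability density on $[-2w,2w]$ with second moment at most $Cw^2/k^4$. The same convolution changes the Lipschitz function $\varphi$ by at most $Cw\sqrt{JK}/k^2\le Cw/k$. The convolved $\varphi_1$ is therefore within $Cw/k$ of $\varphi$.

Its Fourier coefficients are bounded by $\|\varphi_1\|_\infty\le Cw$. Its frequencies have entries in $(\pi/2w)\{-k^4,\ldots,k^4\}$ and at most $r$ nonzero rows. Their number is at most

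$$
\{J(2k^4+1)^K\}^r\le\exp(C\sqrt J\,\ell^2).\qquad∎
$$

### S2.2 Poisson imitation

The first lemma is a second-moment variant of the coefficient bound of Vinayak et al. (2019, Lemma 4.4). We need a version without a prefactor that grows with the sample size.

**Lemma S2.1 (Estimating a bounded polynomial).** *Let $p$ be a complex polynomial of degree at most $d$, with $|p|\le2$ on $[0,1]$. Given $\nu\ge2d$ i.i.d. observations in $[0,1]$ with mean $v$, there is an unbiased estimator of $p(v)$ with second moment at most $8\exp(4d^2/\nu)$.*

*Proof.* Replace each observation by a Bernoulli draw with that success probability. Conditional expectation removes this randomization at the end. Estimate each $v^j$ by the average product over subsets of $j$ observations, and let $T$ be the resulting estimator of $p(v)$. If $v\in\{0,1\}$, then $T=p(v)$.

Otherwise put $\sigma^2=v(1-v)$ and write $p(v+\sigma z)=\sum_jb_jz^j$. Then $T=\sum_jb_jU_j$, where $U_j$ is the average product of $j$ distinct standardized observations. The $U_j$ are orthogonal, with second moments $\binom\nu j^{-1}$. Polar coordinates and the beta integral give

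$$
\mathbb E|T|^2=\sum_j\frac{|b_j|^2}{\binom\nu j}=\frac{\nu+1}\pi\int_{\mathbb C}\frac{|p(v+\sigma z)|^2}{(1+|z|^2)^{\nu+2}}\,dA(z),
$$

where $dA$ is area measure. For $\zeta=v+\sigma z$, the Cauchy–Schwarz inequality gives

$$
(|\zeta|+|1-\zeta|)^2\le\frac{|\zeta|^2}v+\frac{|1-\zeta|^2}{1-v}=1+|z|^2.
$$

Also, $x\eta-\log\cosh\eta\le x^2$ for $0\le x\le1$. Indeed, the supremum over $\eta$ is the relative entropy of a sign with mean $x$ from a fair sign, which is at most their chi-square divergence $x^2$. Using $x=2d/\nu$ and the Bernstein–Walsh inequality,

$$
|p(v+\sigma z)|^2\le4e^{4d^2/\nu}(1+|z|^2)^{\nu/2}.
$$

Substitution yields $\mathbb E|T|^2\le4e^{4d^2/\nu}(\nu+1)/(\nu/2+1)$. ∎

The second lemma is a weak form of a classical theorem on analytic functions (Akhiezer 1956).

**Lemma S2.2 (Approximation from an ellipse).** *Let $f$ be entire, with $|f(\cos(x+\mathrm i\eta))|\le H$ for all real $x$. If $d$ is a positive integer with $d\eta\ge1$, some polynomial of degree at most $d$ approximates $f$ on $[-1,1]$ within $2H(1+d\eta)e^{-d\eta}$.*

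*Proof.* Let $f_1(x)$ be the average of $f(\cos(x+\mathrm i\eta))$ and $f(\cos(x-\mathrm i\eta))$. It is bounded by $H$. Its $j$th Fourier coefficient is $\cosh(j\eta)$ times that of $f(\cos x)$.

Define an even sequence $a_j$ by $a_j=1/\cosh(j\eta)$ for $j\ge d$, continued to $0\le j<d$ along the tangent line at $d$. For $j\ge0$ it is convex and decreases to zero. By Pólya's criterion, it is the Fourier sequence of a nonnegative kernel of mass $a_0\le2(1+d\eta)e^{-d\eta}$.

Subtract the convolution of $f_1$ with this kernel from $f(\cos x)$. The result is an even trigonometric polynomial of degree below $d$, hence a polynomial in $\cos x$. It differs from $f(\cos x)$ by at most $Ha_0$. ∎

*Proof of Proposition 4.* Reduce $g$ modulo $2\pi$ to $(-\pi,\pi]$. This preserves $\chi_N(g)$ and does not increase $|g|$.

*Step 1: pair each oscillation with damping.* For each sign $\varsigma$ and each $b=2^j/\sqrt N<\pi$ with $0\le j<M$, form the block $B=\{b<\varsigma g\le2b\}$. Set $\varsigma_B=\varsigma$ and $\gamma_B=b/4\le1$. Define

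$$
\begin{aligned}
V_0&=N\sin g\;\mathbf 1\{|g|\le N^{-1/2}\}&&\in[-\sqrt N,\sqrt N],\\
V_B&=N|\sin g|\,\mathbf 1_B&&\in[0,8\gamma_BN],\\
V_*&=N(1-\cos g)-\textstyle\sum_B\gamma_BV_B&&\in[0,2N].
\end{aligned}
$$

The last range follows because $1-\cos g\ge(b/2)|\sin g|$ on $B$. These variables satisfy

$$
N(e^{\mathrm ig}-1)=\mathrm iV_0-V_*+\sum_B(\mathrm i\varsigma_B-\gamma_B)V_B.
$$

Thus $\chi_N(g)$ is a product of at most $F$ factors. Each is a function of the mean of one bounded variable and has modulus at most one on that variable's stated range.

*Step 2: approximate each factor.* Rescale each range to $[-1,1]$. The factors become $\exp(\alpha+\beta t)$, with

$$
(\alpha,\beta)=(0,\mathrm i\sqrt N),\qquad\alpha=\beta=-N,\qquad\text{or}\qquad\alpha=\beta=4\gamma_BN(\mathrm i\varsigma_B-\gamma_B).
$$

For $t=\cos(x+\mathrm i\eta)$,

$$
\operatorname{Re}(\alpha+\beta t)\le\operatorname{Re}\alpha+\sqrt{(\operatorname{Re}\beta)^2+|\beta|^2\sinh^2\eta}.
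$$

In the three cases, the right side is at most $\sqrt N\sinh\eta$, $\tfrac N2\sinh^2\eta$, and $2N(1+\gamma_B^2)\sinh^2\eta$, respectively. For $0<\eta\le1$, each is at most $1+6N\eta^2$.

Apply Lemma S2.2 with $\eta=\sqrt{L/N}$ and $d=\lceil12\sqrt{NL}\rceil$. Each factor has a polynomial approximation with error at most

$$
2e(1+12L)e^{-6L}\le e^{-4L}.
$$

The product of these polynomials is within $(1+e^{-4L})^F-1\le e^{-2L}$ of $\chi_N(g)$.

*Step 3: estimate the product.* Split the observations into $F$ disjoint samples of size $\lfloor\nu/F\rfloor\ge2d$. Apply Lemma S2.1 to one polynomial on each sample, and multiply the estimates. By independence, the product is unbiased for the product of the polynomials. Its second moment is at most

$$
\bigl\{8\exp(4d^2/\lfloor\nu/F\rfloor)\bigr\}^F\le8^F\exp(CF^2NL/\nu).\qquad∎
$$

### S2.3 The whole sharp set

*Proof of Corollary 2.* For a nonempty compact convex set $\mathcal A$ of probability vectors, let $h_{\mathcal A}(u)=\min_{q\in\mathcal A}u^{\mathsf T}q$. By the minimax theorem, the Hausdorff distance between two such sets is

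$$
\sup_{u\in[0,1]^K}|h_{\mathcal A}(u)-h_{\mathcal A'}(u)|.
$$

Each $h_{\mathcal A}$ is $1$-Lipschitz in the supremum norm, and $h_{\bar{\mathcal Q}}(u)=\bar\beta_u$. Any estimate of the set yields an estimate of an endpoint with no larger error. This proves the lower bound.

For the upper bound, let $\mathcal U$ be the grid of mesh $1/n$ in $[0,1]^K$, so that $\log|\mathcal U|\le C\log n$. Estimate $\bar\beta_u$ for each $u\in\mathcal U$ as in Section 5.3. In the plug-in case, the Lipschitz bound holds for all $u$ simultaneously.

In the other case, truncate each correction $\Gamma$ at $\pm we^{3k/4}$. By (6), this changes its mean by at most $Cwe^{-k/4}$. The centered pilot terms are sub-Gaussian with scale $Cw$. Apply the sub-Gaussian maximal inequality to these terms, and Bernstein's inequality for bounded independent sums to the truncated corrections. The expected largest deviation of the estimates from their means is at most

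$$
Cw\Bigl\{e^{k/4}\sqrt{\frac{\log|\mathcal U|}E}+e^{3k/4}\frac{\log|\mathcal U|}E\Bigr\}\le Cwe^{-k/4}\log n.
$$

The assumption on $E$ gives $\log n\le Ce^{k/8}$. This term is therefore absorbed by (5).

Finally, choose a nonempty compact convex set of probability vectors whose function $h$ is closest to the estimates uniformly on $\mathcal U$. Its Hausdorff distance from $\bar{\mathcal Q}$ is at most twice the largest estimation error plus $2/n$. Both terms satisfy the bound in Theorem 1(i). ∎
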